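# Exact maxbias curves for regression by minimizing nested scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the maxbias curve of regression estimators that minimize a nested L-estimator of scale, such as the least trimmed median (LTM) and the least median of medians (LMM). Croux, Rousseeuw and Van Bael (1996) found this curve for special scores, spherical unimodal carriers and symmetric unimodal errors, under an additional monotonicity condition. We prove an exact variational formula for all nonnegative scores that vanish near 1, every error distribution, and all carriers that put no mass on hyperplanes.

Suppose next that the errors have a positive symmetric unimodal density and that the carriers have symmetric unimodal projections. A rearrangement inequality then gives a closed formula, without the monotonicity condition, if every inner quantile level is at least the smaller of 1/2 and the largest outer level. For these models we also solve the case of one inner and one outer quantile at all levels. For the LMM we obtain an explicit formula that needs no symmetry or unimodality, provided the errors have unbounded support. Finally, the true slope minimizes each of these objective functions when the errors are log-concave, whereas the LTM fails to be Fisher consistent for certain unimodal errors.

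AMS Subject Classification: 62F35, 62J05.

Key words and phrases: Asymmetric errors; bias curve; breakdown point; least trimmed median; rearrangement inequality.

## 1 INTRODUCTION

Consider the linear model

$$y_i=\beta^t x_i+\alpha+e_i,\qquad i=1,\dots,n,$$

in which the $(p-1)$-dimensional carriers $x_i$ have distribution $G_0$, and the errors $e_i$ are independent of them with distribution $F_0$. Write $r_i=r_i(\beta)=y_i-\beta^tx_i$. Any shift invariant scale of the $r_i$ can be minimized to estimate the slope. The *nested L-estimators* of scale (Rousseeuw and Croux 1992) are

$$s_{\rm NL}=\sum_{k=1}^n b_k\{H(r_i);\,1\le i\le n\}_{(k)},\qquad H(r_i)=\sum_{k=1}^n a_k\{|r_i-r_j|;\,1\le j\le n\}_{(k)},\tag{1.1}$$

where $(k)$ denotes an order statistic. We call the $a_k$ inner scores and the $b_k$ outer scores.

The corresponding regression estimators were introduced by Croux, Rousseeuw and Van Bael (1996), hereafter CRV. In their two principal examples $H(r_i)$ is a median. The LTM averages the lower half of the $H(r_i)$, and the LMM takes their median. Neither uses a location estimate, which made them candidates for models with asymmetric errors.

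Theorem 3 of CRV gives the maxbias curve under five restrictions:

1. the inner statistic is the median;
2. the outer scores vanish above the median;
3. the carriers are spherical, with unimodal projections;
4. the errors are symmetric and unimodal;
5. a monotonicity condition (GF) on the residual distributions holds, which CRV verify at the normal model.

Later work weakened the assumptions for other estimators. Berrendero and Zamar (2001) extended the method of Martin, Yohai and Zamar (1989) to non-elliptical carriers and an unknown intercept. They require symmetric unimodal errors and an objective that is monotone in the distribution of the absolute residuals. Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimators for such errors. Objectives based on the pooled differences $|r_i-r_j|$ were studied by Croux, Rousseeuw and Hössjer (1994) and by Berrendero and Romo (1998). A nested scale has neither of these forms. In particular, it need not be smallest when the contaminating residuals sit at the center.

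In Section 2 we prove an exact variational formula that needs none of the five restrictions. Section 3 makes it explicit for symmetric unimodal residuals. There (GF) and sphericity turn out to be unnecessary, and much more general scores are allowed. Section 4 treats asymmetric errors and general carriers. Section 5 contains examples, two of which show why the remaining conditions are there, and the last section compares the results with earlier ones. All proofs are in the appendices.

## 2 THE MAXBIAS CURVE AT A GENERAL MODEL

We describe the outer scores by a probability measure $\mu$ on $[0,1)$ and the inner scores by a probability measure $\nu$ on $(0,1)$. Up to normalization, these are $h_1(t)\,dt$ and $h_2^+(t)\,dt$ in CRV. Let $\alpha_1$ and $\alpha_2$ be the upper endpoints of their supports. We assume throughout that

$$\bar\alpha=\max(\alpha_1,\alpha_2)<1 .$$

It is useful to define the scale for every measure $R$ on the line with total mass *at most* one. With $\inf\emptyset=\infty$, put

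$$d_R(r,v)=\inf\{t\ge0;\ R[r-t,r+t]\ge v\},\qquad H_R(r)=\int d_R(r,v)\,\nu(dv),\tag{2.1}$$

$$A_R(t)=\{r;\ H_R(r)\le t\},\qquad \ell_R(u)=\inf\{t;\ A_R(t)\ne\emptyset,\ R(A_R(t))\ge u\},\tag{2.2}$$

$$S(R)=\int \ell_R(u)\,\mu(du).\tag{2.3}$$

The functional $S$ is shift invariant and scale equivariant. At an empirical distribution it has the form (1.1).

The LTM has $\nu=\delta_{1/2}$ and $\mu$ uniform on $[0,1/2]$, and the LMM has $\mu=\nu=\delta_{1/2}$. For $\mu=\delta_0$ we get $S(R)=\min_rH_R(r)$. This yields the least median of squares (Rousseeuw 1984), the least quantile estimators and signed rank estimators (Hössjer 1994), all with an estimated intercept.

For a distribution $K$ of $(x,y)$, let $s(\beta,K)$ be the value of $S$ at the law of $y-\beta^tx$. Let $T(K)$ be the set of minimizers of $s(\cdot,K)$. By equivariance we take the true slope and intercept at the model $K_0$ to be zero, and we denote the law of $y-\beta^tx$ under $K_0$ by $F_\beta$. With $K^*$ ranging over all distributions, the maxbias is

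$$B_\varepsilon=\sup\{|\beta|;\ \beta\in T(K),\ K=(1-\varepsilon)K_0+\varepsilon K^*\}.\tag{2.4}$$

We put $B_\varepsilon=\infty$ if one of these sets $T(K)$ is empty.

Call a sequence of measures $D_n$ *diffuse* if $\sup_rD_n[r-t,r+t]\to0$ for every $t$. In the next lemma all measures, including the sums, have mass at most one.

**Lemma 1.**

*(a) If $R'\ge R$, or if $R'$ is the image of $R$ under a 1-Lipschitz map, then $S(R')\le S(R)$.*

*(b) If $R_n\to R$ weakly and $D_n$ is diffuse, then $\liminf S(R_n+D_n)\ge S(R)$.*

*(c) If in addition $R(\mathbb R)>\bar\alpha$ and $D_n$ is concentrated on $[n,\infty)$, then $S(R_n+D_n)=S(R_n)$ for all large $n$.*

Now define

$$m_\varepsilon=\inf_\gamma S\big((1-\varepsilon)F_\gamma\big),\tag{2.5}$$

$$\mathcal B_\varepsilon=\big\{\beta;\ S\big((1-\varepsilon)F_\beta+\varepsilon Q\big)\le m_\varepsilon\text{ for some distribution }Q\text{ on }\mathbb R\big\}.\tag{2.6}$$

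Our only requirement on the model will be

**(A)** The infimum in (2.5) is attained.

It holds for every error distribution if

**(G0)** $G_0$ gives no mass to any affine hyperplane.

It also holds for arbitrary carriers in the two cases of Theorem 2 below.

**Theorem 1.** *Let $0\le\varepsilon<1-\bar\alpha$ and assume (A). Then*

$$B_\varepsilon=\sup\{|\beta|;\ \beta\in\mathcal B_\varepsilon\}.\tag{2.7}$$

*If $\varepsilon>1-\bar\alpha$ or $\varepsilon\ge\bar\alpha$, then $B_\varepsilon=\infty$.*

Definition (2.4) resolves ties unfavorably. The proof shows that under any other rule the maxbias lies between (2.7) and the same supremum with strict inequality in (2.6).

**Corollary.** *Under (G0), and for every $F_0$, formula (2.7) holds for all $\varepsilon<1-\bar\alpha$ and the breakdown point is $\varepsilon^*=\min(\bar\alpha,1-\bar\alpha)$. At the standard normal model, for $\varepsilon<\varepsilon^*$,*

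$$B_\varepsilon^2=\left\{\frac{S((1-\varepsilon)\Phi)}{\inf_QS((1-\varepsilon)\Phi+\varepsilon Q)}\right\}^2-1.\tag{2.8}$$

CRV state this value of $\varepsilon^*$ under their three distributional conditions.

## 3 EXPLICIT MAXBIAS CURVES

Theorem 1 leaves two extremal problems, one over $\gamma$ in (2.5) and one over $Q$ in (2.6). We will use the following conditions:

**(F)** $F_0$ has a symmetric, unimodal and strictly positive density.

**(G\*)** (G0) holds, and each $\beta^tx$ is symmetric and unimodal about some point.

**(N)** $\nu$ is concentrated on $[\min(\alpha_1,1/2),\,1)$.

Condition (F) is that of CRV. Condition (G\*) is weaker than their condition (G). For instance, it allows independent carriers with different symmetric unimodal densities. Condition (N) allows any outer scores when the inner levels are at least $1/2$, and it allows smaller inner levels when $\alpha_1<1/2$.

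Under (N), one rearrangement inequality settles both extremal problems.

**Lemma 2.** *Let $R^*$ consist of an atom at zero, possibly of mass zero, and a positive even density that is nonincreasing on $(0,\infty)$. Assume $\bar\alpha<R^*(\mathbb R)\le1$. Put $M(t)=R^*[-t,t]$ and $q(u)=\inf\{t\ge0;\ M(t)\ge u\}$. Let $u\le\alpha_1$.*

*(a) We have $\ell_{R^*}(u)=H_{R^*}(q(u))$.*

*(b) Under (N), $d_{R^*}(q(u),v)\ge q(u)$ for $\nu$-almost all $v$.*

*(c) Suppose that $R(J)\le M(|J|/2)$ whenever $J$ is a union of at most two compact intervals, of total length $|J|$. Under (N) we then have $\ell_R(u)\ge\ell_{R^*}(u)$, and hence $S(R)\ge S(R^*)$.*

The measure $R$ in (c) need be neither symmetric nor unimodal. This is why case (ii) of the next theorem holds for all carriers.

**Theorem 2.** *Let $G_0$ be arbitrary and $0\le\varepsilon<1-\bar\alpha$. The infimum (2.5) is attained at $\gamma=0$ in each of the following cases:*

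*(i) $F_0$ has a log-concave density, not necessarily symmetric;*

*(ii) conditions (F) and (N) hold.*

For $\varepsilon=0$ this says that the true slope minimizes the objective function.

Assume now (F) and (G\*). A convolution of symmetric unimodal laws is symmetric unimodal (Wintner's theorem; see Dharmadhikari and Joag-Dev 1988, Chapter 1). Thus every $F_\beta$ satisfies (F), and by shift invariance we may center it at zero.

For $u,v\in[0,1)$ put $q_\beta(u)=F_\beta^{-1}((1+u)/2)$, and let $g_\beta(u,v)$ be the solution $g\ge0$ of

$$F_\beta[q_\beta(u)-g,\ q_\beta(u)+g]=v .$$

For any level $u$ we write $u_\varepsilon=(u-\varepsilon)_+/(1-\varepsilon)$.

**Theorem 3.** *Under (F), (G\*) and (N), for $0\le\varepsilon<1-\bar\alpha$,*

$$B_\varepsilon=\sup\{|\beta|;\ \tilde h(\varepsilon,\beta)\le s_1\},\tag{3.1}$$

*where*

$$s_1=\iint g_0\Big(\frac u{1-\varepsilon},\frac v{1-\varepsilon}\Big)\,\mu(du)\,\nu(dv),\tag{3.2}$$

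$$\tilde h(\varepsilon,\beta)=\iint\max\{q_\beta(u_\varepsilon),\ g_\beta(u_\varepsilon,v_\varepsilon)\}\,\mu(du)\,\nu(dv).\tag{3.3}$$

When $u\le v$, the maximum in (3.3) equals its second term, because $F_\beta[0,2q]\le F_\beta[-q,q]$. Hence for $\nu=\delta_{1/2}$ and $\alpha_1\le1/2$, expressions (3.2) and (3.3) reduce to (3.12) and (3.10) of CRV. Under their conditions $\tilde h$ is strictly increasing in $|\beta|$, so that ties play no role and we recover their theorem. Theorem 3 also gives the LTM curve for, say, Student errors and any carriers satisfying (G\*), with nothing further to check.

When (N) fails, a central point mass need not be the least favorable $Q$. We can still solve the problem for all nested quantiles $\mu=\delta_u$, $\nu=\delta_v$. The case $v\ge u$ falls under Theorem 3, so we take $v<u$.

**Theorem 4.** *Assume (F) and (G\*). Let $\mu=\delta_u$ and $\nu=\delta_v$ with $v<u$, and let $0<\varepsilon<\min(u,1-u)$. Then*

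$$m:=m_\varepsilon=\min_\gamma g_\gamma\Big(\frac u{1-\varepsilon},\frac v{1-\varepsilon}\Big).$$

*Put $\Delta_\beta(r)=\big(v-(1-\varepsilon)F_\beta[r-m,r+m]\big)_+$. The maxbias is the supremum of $|\beta|$ over those $\beta$ for which there exist $a,b\ge0$ such that $F_\beta[-a,b]\ge u_\varepsilon$ and*

$$\sum_{i=0}^{j-1}\Delta_\beta(a-2im)+\sum_{i=0}^{k-1}\Delta_\beta(b-2im)\le\varepsilon\tag{3.4}$$

*for all integers $j,k\ge0$ with $2(j+k-1)m<a+b$.*

Here $\Delta_\beta(r)$ is the mass that the outliers must add to the window around $r$. The finitely many inequalities (3.4) say that they can do this for all $r\in[-a,b]$ at once.

## 4 ASYMMETRIC ERRORS AND GENERAL CARRIERS

We now drop symmetry and unimodality, and take a single inner level $\nu=\delta_v$. Let $H_\beta^-$, $A_\beta^-$ and $\ell_\beta^-$ be the quantities (2.1) and (2.2) computed from $F_\beta$ with inner level $v_\varepsilon$. Thus $H^-_\beta(r)=d_{F_\beta}(r,v_\varepsilon)$.

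**Theorem 5.** *Let $\nu=\delta_v$ and $0<\varepsilon<\min(v,1-\bar\alpha)$, and assume (A).*

*(a) Let $\mu=\delta_u$ with $u\ge v\ge1/2$, and let $F_0$ have unbounded support. Then $B_\varepsilon$ is the supremum of $|\beta|$ over those $\beta$ for which*

$$F_\beta\big(A^-_\beta(m_\varepsilon)\cap[z-m_\varepsilon,z+m_\varepsilon]\big)\ge u_\varepsilon\quad\text{for some }z\in\mathbb R.\tag{4.1}$$

*(b) For every $\mu$,*

$$B_\varepsilon\le\sup\Big\{|\beta|;\ \int\ell_\beta^-(u_\varepsilon)\,\mu(du)\le m_\varepsilon\Big\}.\tag{4.2}$$

*Equality holds if the supremum is attained at a $\beta$ for which $A_\beta^-(t^*)\subset[z-t^*,z+t^*]$, where $t^*=\ell_\beta^-((\alpha_1)_\varepsilon)$ and $z$ is a minimizer of $H_\beta^-$.*

Part (a) contains the LMM and part (b) contains the LTM. The inequality in (b) adapts the argument for (B.3) in CRV.

**Remark:** The case $\mu=\delta_0$ is explicit for every $\nu$. For $R=(1-\varepsilon)F_\beta+\varepsilon Q$ we have $d_R(r,v)\ge d_{F_\beta}(r,v_\varepsilon)$, with equality when $Q=\delta_r$. Hence $\beta\in\mathcal B_\varepsilon$ if and only if

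$$\int d_{F_\beta}(r,v_\varepsilon)\,\nu(dv)\le m_\varepsilon\quad\text{for some }r.$$

For these estimators, Theorem 1 thus extends the formula of Berrendero and Zamar (2001) to errors that are neither symmetric nor unimodal.

## 5 EXAMPLES

**Example 1: exponential errors.** The standard exponential law is log-concave and has unbounded support. Theorems 2 and 5(a) therefore give the maxbias curve of the LMM for any carriers. Put $w=1/(2(1-\varepsilon))$ and $R=(1-\varepsilon)F_0$. Whenever $A_R(t)$ is nonempty, it equals

$$[-\log(1-w)-t,\ \log(2\sinh(t)/w)].$$

The constant $m_\varepsilon$ in (4.1) is therefore the unique positive root of

$$\min\{1,(1-w)e^t\}-\frac{w}{2\sinh t}=w.$$

**Example 2: the LTM need not be Fisher consistent.** Take one carrier, uniform on $[-1,1]$. Let the error density equal $1$ on $[-1/8,0]$, $1/2$ on $(0,1]$, and $3/(8N)$ on $(1,1+N]$. For $N\ge1$ this density is unimodal. We show in Appendix C that for large $N$ the true slope does not minimize the LTM objective.

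Thus log-concavity cannot be weakened to unimodality in Theorem 2(i), and the infimum in (2.5) cannot be omitted. A location-free objective does not by itself ensure Fisher consistency at asymmetric errors.

**Example 3: condition (N) is sharp for nested quantiles.** Let $\mu=\delta_u$, $\nu=\delta_v$ and $0<\varepsilon<\min(u,1-u)$. Let $F$ have a continuous even density that is strictly decreasing on $[0,\infty)$, and put $q=F^{-1}((1+u_\varepsilon)/2)$. If

$$(1-\varepsilon)F[0,2q]>v,\tag{5.1}$$

then $S((1-\varepsilon)F+\varepsilon Q)$ is strictly smaller for $Q=(\delta_{-q}+\delta_q)/2$ than for $Q=\delta_0$.

Whenever $v<\min(u,1/2)$, condition (5.1) holds for small $\varepsilon$ and $F$ close to uniform. Lemma 2(c) is therefore false for every pair $(u,v)$ that violates (N). At the normal model, (5.1) holds for $u=1/2$, $v=1/4$ and $0<\varepsilon\le0.2$. In that case, inserting $Q=\delta_0$ in (2.8) underestimates the maxbias.

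Moreover, for fixed $F,u,\varepsilon,k$ and all sufficiently small $v$, no $Q$ with at most $k$ support points is least favorable.

## 6 DISCUSSION

Formula (2.7) compares the smallest scale that contamination can produce at $\beta$ with the largest scale it can produce elsewhere. This comparison, and the use of remote leverage points to attain it, are due to Martin, Yohai and Zamar (1989). They were developed further by CRV and by Berrendero and Zamar (2001).

Our proof differs in three respects. It compares $\beta$ with every slope $\gamma$, it lets the outliers have an arbitrary residual law $Q$ at $\beta$, and it spreads the leverage points so that they form no cluster of their own at competing slopes. This removes the need for monotonicity in $|\beta|$. The explicit formulas of Section 3 then rest on Lemma 2 and on a covering argument.

Formula (2.8) also shows that nesting cannot lower the minimax bias of the least quantile estimators at the normal model (Martin, Yohai and Zamar 1989; Yohai and Zamar 1993). The argument is the usual one of a distribution common to two neighborhoods. Let $0<\varepsilon<\varepsilon^*$, and let $\phi_\tau$ be the $N(0,\tau^2)$ density. Choose $\tau>1$ such that $(1-\varepsilon)\max(\phi_1,\phi_\tau)$ is the density of a probability measure $R$. Then

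$$\tau\inf_QS((1-\varepsilon)\Phi+\varepsilon Q)\le S(R)\le S((1-\varepsilon)\Phi),$$

so $B_\varepsilon^2\ge\tau^2-1$. Equality holds for $\mu=\delta_0$ and $\nu=\delta_v$ with $v=(1-\varepsilon)(2\Phi(c)-1)$, where $c>0$ is the point at which the two densities cross.

Two cases are not reduced to a finite-dimensional computation here. One is that of general scores violating (N). The other is the LTM at models outside Theorem 3 where the equality condition of Theorem 5(b) fails. In both cases Theorem 1 is exact, but the minimization over the univariate law $Q$ remains.

## Appendix A Proofs of Section 2

The infimum defining $d_R$ is attained when it is finite. Each function $d_R(\cdot,v)$ is either identically infinite or 1-Lipschitz, and so is $H_R$.

Fix $v_0>0$ with $\nu[v_0,1)\ge1/2$. Since $H_R(r)\ge d_R(r,v_0)/2$,

$$r\in A_R(t)\quad\Longrightarrow\quad R[r-2t,r+2t]\ge v_0.\tag{A.1}$$

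Hence the sets $A_R(t)$ are compact. Because $A_R(t)=\bigcap_{t'>t}A_R(t')$, the infimum defining $\ell_R(u)$ is also attained when it is finite.

**Proof of Lemma 1.** (a) If $R'\ge R$, then $H_{R'}\le H_R$ and so $A_R(t)\subset A_{R'}(t)$. If $R'$ is the image of $R$ under a 1-Lipschitz map $\psi$, then $H_{R'}(\psi(r))\le H_R(r)$ and so $\psi(A_R(t))\subset A_{R'}(t)$. In both cases $\ell_{R'}\le\ell_R$.

(b) Put $R_n'=R_n+D_n$ and fix $t$. By (A.1), the diffuseness of $D_n$ and the tightness of $R_n$, there is a constant $c'$ such that

$$A_{R_n'}(t)\subset[-c',c']\quad\text{for all large }n.\tag{A.2}$$

If $r_n\to r$, the portmanteau theorem for closed intervals gives $d_R(r,v)\le\liminf d_{R'_n}(r_n,v)$. By Fatou's lemma, $H_R(r)\le\liminf H_{R_n'}(r_n)$.

Now suppose that $\ell_{R_n'}(u)\le t$ along a subsequence. Along it the sets $A_{R_n'}(t)$ are nonempty and uniformly bounded, and all their cluster points lie in $A_R(t)$. Thus $A_R(t)$ is nonempty, and its closed $\eta$-neighborhood $A^\eta$ eventually contains $A_{R'_n}(t)$. Since $D_n(A^\eta)\to0$,

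$$R(A^\eta)\ge\limsup R_n(A^\eta)\ge u.$$

Letting $\eta\downarrow0$ gives $\ell_R(u)\le t$. We have shown that $\ell_R(u)\le\liminf\ell_{R_n'}(u)$, and Fatou's lemma yields (b).

(c) Choose $c$ with $R(-c,c)>\bar\alpha$. For large $n$, both $R_n$ and $R_n'$ satisfy $d(r,v)\le|r|+c$ for $v\le\bar\alpha$, and hence $\ell(u)\le2c$ for $u\le\bar\alpha$. Apply (A.2) at the level $2c$. For all $t\le2c$ it gives

$$A_{R_n}(t)\subset A_{R_n'}(t)\subset[-c',c'].$$

For $|r|\le c'$, the intervals that determine $H(r)$ lie in $[-2c'-c,\,2c'+c]$, where $D_n$ eventually vanishes. So for $t\le2c$ the two level sets coincide and have the same mass under both measures. $\square$

**Proof of Theorem 1.** Let $\gamma_0$ attain (2.5), and let $K=(1-\varepsilon)K_0+\varepsilon K^*$. By Lemma 1(a), $s(\gamma_0,K)\le m_\varepsilon$. By Lemma 1(b), $s(\cdot,K)$ is lower semicontinuous. The set $\{\beta;\ s(\beta,K)\le m_\varepsilon\}$ is therefore nonempty and closed, and by definition it is contained in $\mathcal B_\varepsilon$. If $\mathcal B_\varepsilon$ is bounded, it follows that $\emptyset\ne T(K)\subset\mathcal B_\varepsilon$. This proves that $B_\varepsilon$ is at most the right side of (2.7).

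For the converse, take a nonzero $\beta\in\mathcal B_\varepsilon$, a distribution $Q$ as in (2.6), and $0\le b<|\beta|$. The vector $\xi=\beta/(|\beta|(|\beta|-b))$ satisfies

$$\kappa_\gamma:=(\beta-\gamma)^t\xi\ge1\quad\text{for }|\gamma|\le b.$$

Let $e\sim Q$, and let $U_n$ be independent of $e$ and uniform on $[n,2n]$. Let $K_n^*$ be the law of

$$x=(|e|+U_n)\xi,\qquad y=\beta^tx+e,$$

and put $K_n=(1-\varepsilon)K_0+\varepsilon K_n^*$.

At $\beta$ the contaminating residual is $e$, so $s(\beta,K_n)\le m_\varepsilon$. At $|\gamma|\le b$ it is $e+\kappa_\gamma(|e|+U_n)$. This variable is at least $n$, and its density is bounded by $1/n$. We claim that for large $n$,

$$s(\gamma,K_n)=S((1-\varepsilon)F_\gamma)\ge m_\varepsilon\quad\text{for all }|\gamma|\le b.\tag{A.3}$$

Otherwise the equality would fail along a subsequence of points $\gamma_n\to\gamma$. Since $F_{\gamma_n}\to F_\gamma$ weakly and $1-\varepsilon>\bar\alpha$, that would contradict Lemma 1(c).

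By (A.3), if $T(K_n)$ contains a point of norm at most $b$, then it also contains $\beta$. So $T(K_n)$ is either empty or contains a point of norm greater than $b$. Letting $b\uparrow|\beta|$ proves (2.7). If the inequality in (2.6) is strict, then (A.3) excludes all minimizers of norm at most $b$, which proves the remark on ties.

If $\varepsilon>1-\bar\alpha$, then $S((1-\varepsilon)F_\gamma)=\infty$ for all $\gamma$. Use the same $K_n$ with any nonzero $\beta$ and $Q=\delta_0$. Then $s(\beta,K_n)$ is a finite constant, whereas $\inf_{|\gamma|\le b}s(\gamma,K_n)\to\infty$ by Lemma 1(b). Hence $B_\varepsilon=\infty$.

Finally, if $\varepsilon\ge\bar\alpha$, a point mass $K^*$ makes $s(\cdot,K)$ identically zero. $\square$

**Proof of the Corollary.** We first show that under (G0) the sequence $F_{\gamma_n}$ is diffuse when $|\gamma_n|\to\infty$. If not, then conditioning on the error gives

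$$P(|\gamma_n^tx-r_n|\le t)\ge\eta>0$$

along a subsequence, for some $r_n$ and $t$. By tightness, $r_n/|\gamma_n|$ is bounded. We may therefore assume that $\gamma_n/|\gamma_n|\to\theta$ and $r_n/|\gamma_n|\to c$. Then $P(\theta^tx=c)\ge\eta$, contrary to (G0).

Lemma 1(b) with $R_n=0$ now shows that the lower semicontinuous function $\gamma\mapsto S((1-\varepsilon)F_\gamma)$ tends to infinity with $|\gamma|$. This gives (A).

Let $\varepsilon<\varepsilon^*$, so that $m_\varepsilon<\infty$. Take $|\beta_n|\to\infty$ and $R_n=(1-\varepsilon)F_{\beta_n}+\varepsilon Q_n$ with arbitrary $Q_n$.

- If $\varepsilon<\alpha_2$, then $\inf_rd_{R_n}(r,v)\to\infty$ for each $v>\varepsilon$. Hence $\inf_rH_{R_n}(r)\to\infty$.
- If $\varepsilon<\alpha_1$, then by (A.1) the set $A_{R_n}(t)$ contains at most $1/v_0$ points at mutual distances above $4t$. It is thus covered by that many intervals of length $8t$, and its mass is at most $\varepsilon+o(1)$. Hence $\ell_{R_n}(u)\to\infty$ for each $u>\varepsilon$.

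In both cases $S(R_n)\to\infty$, so $\mathcal B_\varepsilon$ is bounded. Together with Theorem 1 this gives the breakdown point.

At the normal model $F_\beta=N(0,1+|\beta|^2)$, and (2.8) follows from scale equivariance. $\square$

## Appendix B Proofs of Section 3

**Proof of Lemma 2.** Write $q=q(u)$.

(a) The mass $R^*[r-t,r+t]$ is even in $r$ and nonincreasing in $|r|$. So a nonempty set $A_{R^*}(t)$ is a symmetric compact interval. It has mass at least $u$ exactly when it contains $q$.

(b) The function $M$ is concave and nonnegative on $[0,\infty)$, hence subadditive. Also $M<1$, because the density is positive. For $v\ge\min(\alpha_1,1/2)$ we therefore have

$$0\le t<q\quad\Longrightarrow\quad M(2t)<\min(2u,1)\le2v,\tag{B.1}$$

where we used $M(2t)\le2M(t)<2u$. For $t<q$ the interval $[q-t,q+t]$ is disjoint from its mirror image. Thus $2R^*[q-t,q+t]\le M(2t)<2v$, which proves (b).

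(c) Suppose that $t=\ell_R(u)$ is finite. Let $a$ and $b$ be the smallest and largest points of $A_R(t)$, and put $c=(b-a)/2$. From $u\le R[a,b]\le M(c)$ we get $c\ge q$.

For $\nu$-almost every $v$, the numbers $t_1=d_R(a,v)$ and $t_2=d_R(b,v)$ are finite and (B.1) holds. The intervals

$$I_1=[a-t_1,a+t_1],\qquad I_2=[b-t_2,b+t_2]$$

each have $R$-mass at least $v$. With $\bar t=(t_1+t_2)/2$, we claim that

$$\bar t\ge q\quad\text{and}\quad M(\bar t+q)+M(\bar t-q)\ge2v.\tag{B.2}$$

First let $\bar t\ge c$, so that the intervals meet. The Lipschitz property gives $|t_1-t_2|\le b-a$. Hence

$$I_1\cup I_2=[a-t_1,b+t_2],\qquad I_1\cap I_2=[b-t_2,a+t_1],$$

with half-lengths $\bar t+c$ and $\bar t-c$. By the hypothesis on $R$ and the concavity of $M$,

$$2v\le R(I_1\cup I_2)+R(I_1\cap I_2)\le M(\bar t+c)+M(\bar t-c)\le M(\bar t+q)+M(\bar t-q).$$

Next let $\bar t<c$. The intervals are then disjoint, so $2v\le R(I_1\cup I_2)\le M(2\bar t)$. By (B.1) this forces $\bar t\ge q$, and subadditivity gives (B.2).

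For $\bar t\ge q$ we have $M(\bar t+q)+M(\bar t-q)=2R^*[q-\bar t,q+\bar t]$. Thus (B.2) implies

$$d_{R^*}(q,v)\le\tfrac12\{d_R(a,v)+d_R(b,v)\}.$$

Integrating over $v$ gives $H_{R^*}(q)\le\{H_R(a)+H_R(b)\}/2\le t$. Part (a) completes the proof. $\square$

**Proof of Theorem 2.** (i) We use the following result (Lewis and Thompson 1981; Shaked and Shanthikumar 2007, Theorem 3.B.7). If $X$ has a log-concave density and $Z$ is independent of $X$, then any two quantiles of $X+Z$ are at least as far apart as the corresponding quantiles of $X$.

The map $F_\gamma^{-1}(w)\mapsto F_0^{-1}(w)$, $0<w<1$, is therefore well defined and 1-Lipschitz. It extends to a 1-Lipschitz map on $\mathbb R$, which carries $(1-\varepsilon)F_\gamma$ to $(1-\varepsilon)F_0$. Now apply Lemma 1(a).

(ii) Center $F_0$ at zero. For every $J$ as in Lemma 2,

$$F_\gamma(J)=E\,F_0(J+\gamma^tx)\le F_0[-|J|/2,|J|/2].$$

Apply Lemma 2(c) with $R=(1-\varepsilon)F_\gamma$ and $R^*=(1-\varepsilon)F_0$. $\square$

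**Proof of Theorem 3.** By Theorem 2(ii) and Lemma 2(a), condition (A) holds and $m_\varepsilon=s_1$.

Put $R^*=(1-\varepsilon)F_\beta+\varepsilon\delta_0$. Every $R=(1-\varepsilon)F_\beta+\varepsilon Q$ satisfies the hypothesis of Lemma 2(c). Hence $\beta\in\mathcal B_\varepsilon$ if and only if $S(R^*)\le s_1$.

For this $R^*$ we have $q:=q(u)=q_\beta(u_\varepsilon)$. By Lemma 2(b), only intervals containing the atom need be considered in computing $d_{R^*}(q,v)$. Thus

$$d_{R^*}(q,v)=\min\{t\ge q;\ (1-\varepsilon)F_\beta[q-t,q+t]+\varepsilon\ge v\}=\max\{q,\ g_\beta(u_\varepsilon,v_\varepsilon)\}.$$

Lemma 2(a) gives $S(R^*)=\tilde h(\varepsilon,\beta)$, and Theorem 1 applies. $\square$

**Proof of Theorem 4.** The expression for $m$ follows from Lemma 2(a) and (A), and it shows that $m>0$.

Fix $\beta$ and write $\Delta=\Delta_\beta$. This function is continuous, even and nondecreasing in $|r|$. Call a finite set *separated* if its points are more than $2m$ apart. For $E\subset\mathbb R$, let $C(E)$ be the supremum of $\sum\Delta(r_i)$ over the separated subsets of $E$. We first show that $\beta\in\mathcal B_\varepsilon$ if and only if

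$$F_\beta(I)\ge u_\varepsilon\quad\text{and}\quad C(I)\le\varepsilon\quad\text{for some }I=[-a,b]\text{ with }a,b\ge0.\tag{B.3}$$

Suppose that $R=(1-\varepsilon)F_\beta+\varepsilon Q$ has $S(R)\le m$, and put $A=A_R(m)$. Then $F_\beta(A)\ge u_\varepsilon$, and $\varepsilon Q[r-m,r+m]\ge\Delta(r)$ for $r\in A$. Windows around separated points are disjoint, so $C(A)\le\varepsilon$.

Let $a$ and $b$ be the Lebesgue measures of $A\cap(-\infty,0]$ and $A\cap[0,\infty)$, and let $I=[-a,b]$. Unimodality gives $F_\beta(I)\ge F_\beta(A)$.

The map $\psi(r)=\int_0^r1_A(z)\,dz$ is 1-Lipschitz and satisfies $|\psi(r)|\le|r|$. It maps $A$ onto $I$, because it is constant on the intervals complementary to the nonempty compact set $A$. Each separated subset of $I$ thus lifts to a separated subset of $A$ on which $\Delta$ is no smaller. Hence $C(I)\le C(A)$, and (B.3) holds.

Conversely, assume (B.3). We use the classical greedy construction behind the duality of covering and packing for intervals. The function $N(z)=C(I\cap(-\infty,z])$ is nondecreasing. Let $W$ be the measure whose distribution function is the right-continuous version of $z\mapsto N(z-m)$. Its mass is $C(I)\le\varepsilon$.

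A point $r\in I$ can be added to any separated subset of $I\cap(-\infty,r-2m)$. Therefore

$$W[r-m,r+m]\ge N(r)-N((r-2m)-)\ge\Delta(r).$$

Projecting $W$ onto $I$ preserves these inequalities. Put the remaining mass $\varepsilon-C(I)$ at zero, and call the resulting measure $\varepsilon Q$. For $R=(1-\varepsilon)F_\beta+\varepsilon Q$ we then have $I\subset A_R(m)$ and $R(I)\ge u$. So $\beta\in\mathcal B_\varepsilon$.

It remains to evaluate $C(I)$. Note that $a+b>0$, since $u_\varepsilon>0$. A separated subset of $I$ with $j$ negative and $k$ nonnegative points satisfies $2(j+k-1)m<a+b$. Number its points inwards from either end, starting at $i=0$. Their absolute values are at most $a-2im$ and $b-2im$ respectively, so their sum $\sum\Delta(r_i)$ is at most the left side of (3.4).

On the other hand, for any such $j,k$ and small $\eta>0$, the points

$$-a+i(2m+\eta)\quad(0\le i<j),\qquad b-i(2m+\eta)\quad(0\le i<k)$$

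form a separated subset of $I$. Letting $\eta\downarrow0$ shows that $C(I)$ is the largest of the sums in (3.4). Theorem 1 finishes the proof. $\square$

## Appendix C Proofs and Computations of Sections 4 and 5

**Proof of Theorem 5.** For every $R=(1-\varepsilon)F_\beta+\varepsilon Q$ we have

$$A_R(t)\subset A_\beta^-(t),\qquad R(A_R(t))\ge u\ \Longrightarrow\ F_\beta(A_R(t))\ge u_\varepsilon.\tag{C.1}$$

(a) Write $m=m_\varepsilon$, and suppose that $S(R)\le m$. The windows of half-length $m$ around the two extreme points of $A_R(m)$ each have mass at least $1/2$. Since $R$ has unbounded support, they meet. So $A_R(m)$ lies in an interval $[z-m,z+m]$, and (C.1) gives (4.1).

Conversely, let $E$ be the set in (4.1) and take $Q=\delta_z$. For $r\in E$,

$$R[r-m,r+m]\ge(1-\varepsilon)v_\varepsilon+\varepsilon=v.$$

Also $R[z-m,z+m]\ge u\ge v$. Hence $A_R(m)$ contains $E\cup\{z\}$, which has mass at least $u$. So $S(R)\le m$, and Theorem 1 applies.

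(b) By (C.1), $\ell_R(u)\ge\ell^-_\beta(u_\varepsilon)$. Together with Theorem 1 this gives (4.2).

Under the stated condition, let $a$ and $b$ be the extreme points of $A_\beta^-(t^*)$. By continuity, $H_\beta^-(a)=H^-_\beta(b)=t^*$. For $r\in[a,b]$ the Lipschitz property gives

$$H_\beta^-(r)\ge\max\{t^*-(b-r),\ t^*-(r-a)\}\ge|r-z|.$$

With $Q=\delta_z$ we thus have $H_R=H_\beta^-$ on $[a,b]$.

For $u\le\alpha_1$ put $t=\ell_\beta^-(u_\varepsilon)\le t^*$. The set $A_\beta^-(t)$ contains $z$, has $R$-mass at least $u$, and is contained in $A_R(t)$. Hence $\ell_R(u)=\ell^-_\beta(u_\varepsilon)$, and so $\beta\in\mathcal B_\varepsilon$. $\square$

**Verification of Example 2.** Let $R$ be the restriction of $F_0$ to $[-1/8,1]$, which does not depend on $N$. Direct computation gives

$$H_R(r)=\begin{cases}3/4-r,& r\le5/16,\\ (1+r)/3,&5/16\le r\le1/2,\\ r,& r\ge1/2.\end{cases}$$

The level set $I=A_R(5/6)=[-1/12,5/6]$ has mass $1/2$, so $S(R)=2\int_IH_R\,dR$.

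Let $R_c$ be the convolution of $R$ with the uniform law on $[-c,c]$. Then $|H_{R_c}-H_R|\le c$. The distribution functions of $R_c$ and $R$ differ by $O(c)$, and they agree at all points farther than $c$ from $-1/8$, $0$ and $1$. For small $c$ it follows that $R_c(I)=1/2$, and therefore

$$S(R_c)\le2\int_IH_{R_c}\,dR_c.\tag{C.2}$$

Integration by parts gives $\int_IH_R\,d(R_c-R)=O(c^2)$.

Fix $r<1/2$ with $r\ne5/16$. Neither endpoint $r\pm H_R(r)$ is one of the three exceptional points, and the density is positive at the right endpoint. Hence $H_{R_c}(r)=H_R(r)$ for small $c$.

Now fix $r>1/2$. For small $c$, the right endpoint $r+H_{R_c}(r)$ lies beyond the support of $R_c$. The left endpoint $z$ thus solves $R_c(-\infty,z]=1/8$. For $|z|\le c$,

$$R_c(-\infty,z]=\frac18+z-\frac{(z+c)^2}{8c}.$$

So $z=\theta c$ with $\theta=3-2\sqrt2>0$, and $H_{R_c}(r)=H_R(r)-\theta c$.

Since $R(1/2,5/6]=1/6$, bounded convergence and (C.2) yield

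$$S(R_c)\le S(R)-\theta c/3+o(c).$$

Fix $c>0$ with $S(R_c)<S(R)$. The residual law $F_c$ at slope $c$ dominates $R_c$, and $F_0-R$ is diffuse as $N\to\infty$. By Lemma 1,

$$S(F_c)\le S(R_c)<S(R)\le\liminf_{N\to\infty}S(F_0).$$

For large $N$, slope $c$ therefore has a smaller objective than the true slope. $\square$

**Verification of Example 3.** Write $\tilde F=(1-\varepsilon)F$, and let $\tilde f$ be its density. By Lemma 2(a) and (5.1), the scale for $Q=\delta_0$ is the number $t_0\in(0,q)$ with $\tilde F[q-t_0,q+t_0]=v$.

Take $Q=(\delta_{-q}+\delta_q)/2$, put $R=\tilde F+\varepsilon Q$, and let $t$ be slightly below $t_0$. For $|r|\le q-t_0/2$, strict unimodality and continuity give $\tilde F[r-t,r+t]\ge v$. For $q-t_0/2\le|r|\le q$, the window contains an atom of mass $\varepsilon/2$ and has $\tilde F$-mass at least $v-\varepsilon/2$. Thus $A_R(t)$ contains $[-q,q]$, which has mass $u$. So $S(R)\le t<t_0$.

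For the last assertion, let $v\downarrow0$. If $Q$ is uniform on $[-q,q]$, then for $|r|\le q$ and small $t$,

$$R[r-t,r+t]\ge2t\tilde f(q+t)+\frac{\varepsilon t}{2q}.$$

Hence

$$S(R)\le(1+o(1))\,\frac{v}{2\tilde f(q)+\varepsilon/(2q)}.\tag{C.3}$$

Now let $Q$ have at most $k$ support points, and put $t=S(R)\le S(\tilde F)=o(1)$. The points within distance $t$ of the support of $Q$ have $F$-mass $o(1)$, uniformly in $Q$. Since $F(A_R(t))\ge F[-q,q]$, the set $A_R(t)$ contains a point $r$ with $|r|\ge q-o(1)$ whose window misses that support. Therefore $v\le2t\,(\tilde f(q)+o(1))$. For small $v$, this makes $t$ larger than the right side of (C.3). $\square$
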